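\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Random Standard Quadratic Programs with a Connected Defect Graph:\\
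Doubly Logarithmic Support and a Threshold for the DNN Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem $\min\{x^\top Qx:\ x\ge0,\ \1^\top x=1\}$ and its doubly nonnegative (DNN) relaxation when the $n\times n$ symmetric matrix $Q$ has independent nonnegative entries. Near zero, the diagonal and off-diagonal densities have orders $t^{\beta_D-1}$ and $t^{\beta_O-1}$. Chen proved that for $\beta_O>\frac54\beta_D$ a defect graph associated with $Q$ splits into tiny components, so that the relaxation is exact with high probability. We ask what happens for $\beta_O<\beta_D$, where that graph is connected. We prove that the minimizer has
\[
\frac{\ln\ln n}{\ln\bigl(\beta_D/(\beta_D-\beta_O)\bigr)}+O_{\Prob}(1)
\]
nonzero coordinates, and that the relaxation has a threshold at $\beta_D=\beta_O+2$. Below the threshold, the probability of exactness stays bounded away from both $0$ and $1$, and the gap lives on the scale $n^{-2/\beta_D}(\ln\ln n)^{-2}$. At the threshold, the probability of exactness is at most $(\ln n)^{-c}$. Above it, the relaxation is wrong by a power of $n$, which we determine. In all three regimes an algorithm that reads only $(2+o(1))n$ entries of $Q$ finds the exact minimizer with high probability.

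\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20; 90C22; 60B20; 05C80
\end{abstract}

\section{Introduction}
Minimizing a quadratic form over the simplex,
\[
\min\{x^\top Qx:\ x\in\Delta^{n-1}\},\qquad \Delta^{n-1}:=\{x\in\R^n_+:\ \1^\top x=1\},
\]
is known as the standard quadratic program (StQP). It is NP-hard, and it is equivalent to a linear program over the completely positive cone. The usual tractable lower bound uses the larger cone of doubly nonnegative matrices; see Bomze~\cite{Bomze} and Bomze and de Klerk~\cite{BdK}.

Random instances tend to have very sparse solutions. For i.i.d.\ entries with a finite lower endpoint and mild regularity, the support of the minimizer is bounded in probability, by results of Chen, Peng, and Zhang~\cite{CPZ} and Chen and Pittel~\cite{ChenPittel}. The latter paper also gives polylogarithmic upper bounds for a class of laws that are unbounded below. For the Gaussian orthogonal ensemble, Chen and Peng~\cite{ChenPeng} showed that the support has size at most two with high probability, and Chen~\cite{ChenSingleton} reduced this to one. These are upper bounds. We know of no earlier model with independent entries in which the support of the global minimizer was shown to grow at an identified rate.

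Our starting point is Chen's theorem on exactness of the DNN relaxation~\cite{ChenDNN}. Let $m_n$ be the smallest diagonal entry. Chen's \emph{defect graph} joins $i$ and $j$ when $Q_{ij}<m_n$, and the relaxation is exact if all components of this graph have at most four vertices. For laws with a common lower endpoint and endpoint exponents $\beta_D$ and $\beta_O$, this occurs with high probability when $\beta_O>\frac54\beta_D$ \cite[Proposition~7.3]{ChenDNN}. When $\beta_O<\beta_D$, the defect graph has degrees of order $n^{1-\beta_O/\beta_D}$ and is connected, so the decomposition into components says nothing. Does any structure replace it, and can the relaxation still be exact?

We find that the decomposition is replaced by a recursion. Informally, the best vertex of the simplex takes almost all the mass. The remaining mass is allocated by a weighted StQP on the defect neighbors of that vertex. This smaller problem has the same exponents, and hence its own best vertex and its own defect neighbors. Each round reduces the dimension from $N$ to about $N^{1-\beta_O/\beta_D}$ and adds one index to the support. Our first theorem makes this precise and determines the support size up to an error that is bounded in probability.

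Our second theorem describes the relaxation throughout the range $\beta_O<\beta_D$. In dimension $N$, the best vertex has value about $N^{-1/\beta_D}$. The relaxation also has feasible matrices, spread over many indices, of value about $N^{-1/(\beta_O+2)}$. If $\beta_D<\beta_O+2$, the vertex wins in every round of large dimension. Exactness is then decided in the last few rounds, and both outcomes have probability bounded below. If $\beta_D=\beta_O+2$, each of the roughly $\ln\ln n$ rounds gives the relaxation a new chance to fail. If $\beta_D>\beta_O+2$, it fails in the first round.

Two points in the proof need care. The first round contributes a power of $n$ to the reciprocal of the optimal value, while the last contributes about $(\ln\ln n)^{-2}$, so a small relative error in each round would be fatal. We prove a deterministic inequality, valid for both cones, in which the error is proportional to the value of the \emph{last} problem (Proposition~\ref{prop:reduction}). In addition, the weights of that problem depend on all earlier rounds. We bound their law with constants that do not depend on the number of rounds (Lemma~\ref{lem:law}).

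Deterministic criteria for DNN exactness are given by G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} and by Blekherman, Dey, Dunbar, and Kocuk~\cite{BDDK}. For other random quadratic programs, Burer and Ye~\cite{BurerYe} prove exactness of a semidefinite relaxation, and Bandeira, Kunisky, and Wein~\cite{BKW} prove a gap. Several of our ingredients are classical. The recursion is a pruned form of greedy coordinate ascent, or matching pursuit~\cite{MallatZhang}. Elimination of a row by a Schur complement is standard for copositive matrices; see Shaked-Monderer~\cite{SM}. The spectral estimates in Lemma~\ref{lem:spectral} follow the analysis of the Lov\'asz number of random graphs by Juh\'asz~\cite{Juhasz} and Coja-Oghlan~\cite{CO}. Our inexact block is the familiar pentagon~\cite{Lovasz}.

\section{Endpoint model and main results}\label{sec:model}
We keep the notation of~\cite{ChenDNN}. Thus $[n]=\{1,\dots,n\}$, $E=\1\1^\top$, and $X[S]$ is a principal submatrix. The symbol $\ge$ between matrices is entrywise, $\succeq$ is the semidefinite order, and $x_+=\max\{x,0\}$. The cone $\CP$ is generated by the matrices $xx^\top$ with $x\ge0$, and $\DNN=\{X:X\succeq0,\ X\ge0\}$. Put
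\[
\mu(Q):=\min_{x\in\Delta^{n-1}}x^\top Qx,\qquad
\vartheta(Q):=\min\{\langle Q,X\rangle:\ \langle E,X\rangle=1,\ X\in\DNN\}.
\]
The relaxation is \emph{exact} if $\vartheta(Q)=\mu(Q)$. We write $d_j:=Q_{jj}$ and $m_n:=\min_jd_j$. The notation $Z_n=O_\Prob(\gamma_n)$ means that $Z_n/\gamma_n$ is tight.

\begin{assumption}[Endpoint model]\label{ass:model}
The symmetric matrix $Q$ satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The entries $Q_{ij}$, $i\le j$, are independent. The diagonal entries have distribution function $F_D$ and the others have distribution function $F_O$. Neither law depends on $n$.
\item These laws have densities $f_D,f_O$ supported on $[0,\infty)$, with $f_D(t)\asymp t^{\beta_D-1}$ and $f_O(t)\asymp t^{\beta_O-1}$ as $t\downarrow0$. Here $\asymp$ means that the ratio lies between two positive constants.
\item $0<\beta_O<\beta_D$.
\end{enumerate}
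\end{assumption}

Beta, gamma, and Weibull laws satisfy (A2). Any other common lower endpoint can be moved to zero by adding a multiple of $E$.

\begin{theorem}[Support of the minimizer]\label{thm:support}
Under Assumption~\ref{ass:model}, let $x^\star$ be a minimizer of the StQP, and put $s:=1-\beta_O/\beta_D$. Then
\[
|\supp(x^\star)|=\frac{\ln\ln n}{\ln(1/s)}+O_\Prob(1).
\]
Moreover, $\mu(Q)/m_n\to1$ in probability, and for each fixed $k\ge0$ the $(k+1)$st largest coordinate of $x^\star$ equals $n^{-(1-s^k)/\beta_D+o_\Prob(1)}$.
\end{theorem}

\begin{theorem}[Threshold for the DNN relaxation]\label{thm:threshold}
Under Assumption~\ref{ass:model}, there are constants $c,C>0$, depending only on the two laws, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\beta_D<\beta_O+2$, and put $\gamma_n:=n^{-2/\beta_D}(\ln\ln n)^{-2}$. Then $\mu(Q)-\vartheta(Q)=O_\Prob(\gamma_n)$, and for all large $n$,
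\[
\Prob(\text{the DNN optimizer is unique and has rank one})\ge c,\qquad
\Prob\bigl(\mu(Q)-\vartheta(Q)\ge c\gamma_n\bigr)\ge c.
\]
\item If $\beta_D=\beta_O+2$, then $\Prob\bigl(\vartheta(Q)=\mu(Q)\bigr)\le(\ln n)^{-c}$ for all large $n$.
\item If $\beta_D>\beta_O+2$, then with probability tending to one,
\[
c\,n^{-1/(\beta_O+2)}\le\vartheta(Q)\le C\,n^{-1/(\beta_O+2)},
\]
whereas $\mu(Q)=n^{-1/\beta_D+o_\Prob(1)}$.
\end{enumerate}
\end{theorem}

For example, let the off-diagonal entries be exponential, and let each diagonal entry be a sum of $\beta$ independent exponentials. For $\beta=2$, the support has size $\log_2\ln n+O_\Prob(1)$, and the relaxation is exact with probability bounded away from $0$ and $1$. For $\beta=3$, this probability tends to zero. For $\beta=4$, the ratio $\mu(Q)/\vartheta(Q)$ has order $n^{1/12}$.

\paragraph{Conventions for the proofs.}
We abbreviate $a:=\beta_D$, $b:=\beta_O$, and $\rho:=b/a=1-s$. After multiplying $Q$ by a constant, we may assume that the bounds in (A2) hold on $(0,2]$. Since $F_D(t)\asymp t^a$ there, both $n^{1/a}m_n$ and its reciprocal are tight. Fix $\delta>0$ such that
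\begin{equation}\label{eq:delta}
16\delta(2a+b)\le\rho,\qquad\text{and, if }a<b+2,\qquad 8a\delta\le1-\frac{\max\{a,2\}}{b+2}.
\end{equation}
Constants $c,C>0$ depend only on the laws and may change from line to line. We also fix a large integer $L_0$ depending only on the laws. Elementary inequalities that hold for all large $N$, such as $(\ln N)^9\le N^\delta$, are used for $N\ge L_0$ without comment.

\section{Deterministic reduction along a cascade}\label{sec:det}
In this section $Q$ is any symmetric matrix with positive entries, and $\K$ is either $\CP$ or $\DNN$.

\subsection{Reciprocal values}
For $X\succeq0$, let $\|w\|_X:=(w^\top Xw)^{1/2}$. For $S\subseteq[n]$ and $w\in\R_+^S$, define
\begin{equation}\label{eq:h}
h_\K(S,w):=\max\{\|w\|_X^2:\ X\in\K,\ \langle Q[S],X\rangle\le1\}
=\max_{X\in\K}\bigl(2\|w\|_X-\langle Q[S],X\rangle\bigr),
\end{equation}
where $X$ is indexed by $S$. The two expressions agree by optimizing over multiples of $X$. We set $h_\K(\varnothing,w):=0$, restrict longer vectors $w$ to $S$, and often omit the subscript. By homogeneity,
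\[
h_\CP([n],\1)=1/\mu(Q),\qquad h_\DNN([n],\1)=1/\vartheta(Q).
\]

\begin{lemma}[Elementary properties]\label{lem:h}
The function $h(S,w)$ is nondecreasing in $S$ and $w$, it is homogeneous of degree two in $w$, and $h_\CP\le h_\DNN$. Furthermore:
\begin{enumerate}[label=(\roman*)]
\item $h(S\cup S',w)\le h(S,w)+h(S',w)$ for disjoint $S,S'$;
\item if $Q_{ij}\ge\sqrt{d_id_j}$ for all $i,j\in S\neq\varnothing$, then $h(S,w)=\max_{j\in S}w_j^2/d_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions follow from the definition and $X\ge0$. For (i), let $X$ be feasible for $S\cup S'$, and put $\En=\langle Q[S],X[S]\rangle$ and $\En'=\langle Q[S'],X[S']\rangle$. Then $\En+\En'\le1$ and $\|w\|_X\le\sqrt{h(S,w)\En}+\sqrt{h(S',w)\En'}$. Now apply Cauchy--Schwarz. For (ii), let $g$ be the stated maximum. Then $ww^\top\le gQ[S]$, so $h\le g$. A matrix with one nonzero entry attains $g$.
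\end{proof}

\subsection{Regular steps}
The following procedure is greedy coordinate ascent for $2\1^\top x-x^\top Qx$. An index is discarded once its partial derivative is negative by a definite margin.

\begin{definition}[Cascade]
Let $\omega_k:=1/(k+1)$, $V_0:=[n]$, and $w^0:=\1$. Step $k\ge0$ is performed if $w_j^k>0$ for some $j\in V_k$; otherwise the procedure stops. The \emph{pivot} $v_k$ is the smallest index attaining
\[
g_k:=\max_{j\in V_k}(w_j^k)_+^2/d_j.
\]
Set $y_k:=w^k_{v_k}/d_{v_k}$, and
\[
w_j^{k+1}:=w_j^k-y_kQ_{v_kj}\quad(j\in V_k\setminus\{v_k\}),\qquad
V_{k+1}:=\{j\in V_k\setminus\{v_k\}:\ w_j^{k+1}>-\omega_{k+1}\}.
\]
\end{definition}

Thus $g_0=y_0=1/m_n$, and the indices with $w_j^1>0$ are the neighbors of $v_0$ in the defect graph. We attach to step $k$ the quantities
\[
N_k:=|V_k|,\qquad \ell_k:=\ln N_k,\qquad t_k:=N_k^{-1/a},\qquad \eps_k:=N_k^{-\delta},\qquad \tau_k:=t_k\eps_k^{-8},
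\]
and the set $U_k:=\{j\in V_k:d_j\le\tau_k\}$. By \eqref{eq:delta}, $\tau_k$ is a negative power of $N_k$.

\begin{definition}[Regular step]
Step $k$ is \emph{$\K$-regular} if it is performed, $N_k\ge L_0$, and:
\begin{enumerate}[label=(R\arabic*)]
\item $w_j^k\le\omega_k\ell_k^2$ and $d_j\ge t_k/\ell_k$ for all $j\in V_k$;
\item $g_k\ge\omega_k^2/(t_k\ell_k)$, and $(w_j^k)_+^2/d_j\le(1-\eps_k)^2g_k$ for all $j\in V_k\setminus\{v_k\}$;
\item $Q_{ij}\ge\tau_k$ for all distinct $i,j\in U_k$;
\item $h_\K(V_k\setminus U_k,\1)\le\eps_k^7/t_k$;
\item $|\ln N_{k+1}-s\ell_k|\le\sqrt{\ell_k}$.
\end{enumerate}
\end{definition}

A $\DNN$-regular step is also $\CP$-regular. Since $g_k=y_kw^k_{v_k}=y_k^2d_{v_k}$, conditions (R1) and (R2) give
\begin{equation}\label{eq:basic}
d_{v_k}\le t_k\ell_k^5,\qquad w^k_{v_k}\ge\frac{\omega_k}{\ell_k},\qquad
\frac{\omega_k}{t_k\ell_k^3}\le y_k\le\frac{\omega_k\ell_k^3}{t_k},\qquad g_k\le\frac{\omega_k^2\ell_k^5}{t_k}.
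\end{equation}
In particular, $v_k\in U_k$ and $y_k\tau_k\ge2\omega_k\ell_k^2$. Together with (R1) and (R3), this shows that
\begin{equation}\label{eq:kill}
Q_{v_kj}\ge\tau_k\ \Longrightarrow\ j\notin V_{k+1},\qquad\text{and hence}\qquad U_k\cap V_{k+1}=\varnothing.
\end{equation}
Condition (R5) gives $N_k^{s/2}\le N_{k+1}\le N_k^{1-\rho/2}$. Suppose that it holds at steps $i,\dots,k-1$, all of size at least $L_0$. Then, for each of the finitely many pairs $p>0$, $q\ge0$ used below,
\begin{equation}\label{eq:sep}
\frac{\omega_i}{\omega_k}\,\ell_i^{\,q}\Bigl(\frac{N_k}{N_i}\Bigr)^p\le2^{i-k}N_i^{-p\rho/4}\qquad(i<k).
\end{equation}
Indeed, $\omega_i/\omega_k\le2^{k-i}$, $(N_k/N_i)^p\le\prod_{l=i}^{k-1}N_l^{-p\rho/2}$, and $N_l^{-p\rho/4}\le1/(4\ell_l^q)$.

For the rest of this section, fix $J\ge1$ and assume that
\begin{equation}\label{eq:hyp}
\text{steps $0,\dots,J-1$ are $\K$-regular, except that (R5) may fail at step $J-1$.}
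\end{equation}
Let $P:=\{v_0,\dots,v_{J-1}\}$ and $A:=(Q_{v_iv_k})_{0\le i,k<J}$.

\begin{lemma}[The pivot block]\label{lem:pivot}
Put $\alpha_k:=(1-2\eps_k^2)A_{kk}$. Then $A\succeq\diag(\alpha_0,\dots,\alpha_{J-1})$, and the vector $\bar y:=A^{-1}\1$ satisfies $|\bar y_k/y_k-1|\le\eps_k^2/2$ for all $k<J$.
\end{lemma}

\begin{proof}
For $i<k<J$ we have $w^{i+1}_{v_k}\ge w^k_{v_k}>0$. Hence $y_iA_{ik}\le\omega_i\ell_i^2$, and $A_{ik}\le t_i\ell_i^5$ by \eqref{eq:basic}. By (R1), \eqref{eq:sep}, and \eqref{eq:delta},
\[
\frac{A_{ik}}{\sqrt{A_{ii}A_{kk}}}\le\ell_i^6\Bigl(\frac{N_k}{N_i}\Bigr)^{1/(2a)}\le2^{i-k}\eps_i^2.
\]
The numbers $\eps_i$ increase with $i$. After scaling $A$ to have unit diagonal, the off-diagonal entries of row $k$ therefore sum to at most $2\eps_k^2$. Diagonal dominance gives the first claim.

Write $\bar y_k=(1+\eta_k)y_k$ and $\Lambda:=\max_k|\eta_k|/\eps_k^2$. By construction, $\sum_{i\le k}y_iA_{ik}=1$. Subtracting this from row $k$ of $A\bar y=\1$ gives
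\[
w^k_{v_k}\eta_k=-\sum_{i<k}y_iA_{ik}\eta_i-\sum_{l>k}y_lA_{kl}(1+\eta_l).
\]
Divide by $w^k_{v_k}\eps_k^2$, and use \eqref{eq:basic} and \eqref{eq:sep}. The first sum contributes at most
\[
\Lambda\sum_{i<k}\frac{\omega_i}{\omega_k}\ell_i^3\Bigl(\frac{N_k}{N_i}\Bigr)^{2\delta}\le\frac\Lambda4.
\]
For $l>k$ we have $y_lA_{kl}/w^k_{v_k}\le\ell_k^9(N_l/N_k)^{1/a}\le2^{k-l}\eps_k^4$, so the second sum contributes at most $(1+\Lambda)/4$. Thus $\Lambda\le\Lambda/2+1/4$, that is, $\Lambda\le1/2$.
\end{proof}

\begin{lemma}[Stability of the weights]\label{lem:weights}
Suppose that $|\tilde y_k/y_k-1|\le\eps_k^2$ for all $k<J$. For $j\notin P$ and $k\le J$, put $\tilde w_j^k:=1-\sum_{i<k}\tilde y_iQ_{v_ij}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|\tilde w_j^k-w_j^k|\le\omega_k\eps_k^2$ if $k<J$ and $j\in V_k$;
\item $|\tilde w_j^J-w_j^J|\le\omega_J\eps_{J-1}$ if $j\in V_J$;
\item $\tilde w_j^k<0$ if $j\notin V_k$.
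\end{enumerate}
\end{lemma}

\begin{proof}
If $j\in V_k$ and $i<k$, then $y_iQ_{v_ij}=w_j^i-w_j^{i+1}\le2\omega_i\ell_i^2$. Hence
\[
|\tilde w_j^k-w_j^k|\le\sum_{i<k}2\omega_i\ell_i^2\eps_i^2.
\]
For $k<J$, this is at most $\omega_k\eps_k^2$ by \eqref{eq:sep}. For $k=J$, it is therefore at most $\omega_{J-1}\eps_{J-1}^2(1+2\ell_{J-1}^2)\le\omega_J\eps_{J-1}$.

Since $\tilde w_j^k$ decreases in $k$, it suffices for (iii) to consider the step at which $j$ is discarded. If $j\in V_k\setminus V_{k+1}$, then $y_kQ_{v_kj}\ge w_j^k+\omega_{k+1}$. By (i) and (R1),
\[
\tilde w_j^{k+1}\le w_j^k+\omega_k\eps_k^2-(1-\eps_k^2)(w_j^k+\omega_{k+1})
\le\omega_k\eps_k^2(\ell_k^2+2)-\omega_{k+1}<0.\qedhere
\]
\end{proof}

\subsection{Reduction to the last block}
Define
\[
\Sigma_J:=\1^\top\bar y,\qquad r_j:=\Bigl(1-\sum_{k<J}\bar y_kQ_{v_kj}\Bigr)_+\quad(j\notin P),\qquad H:=h_\K(V_J,r).
\]
The next result takes the place of the decomposition over components in~\cite{ChenDNN}.

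\begin{proposition}[Reduction to the last block]\label{prop:reduction}
Assume \eqref{eq:hyp}. Then $H\le\eps_k^6g_k$ for all $k<J$, and
\begin{equation}\label{eq:sandwich}
\Sigma_J+h_\K(V_J,r)\le h_\K([n],\1)\le\Sigma_J+\frac{h_\K(V_J,r)}{1-2\eps_{J-1}}.
\end{equation}
The left inequality holds for both cones, whichever cone is used in \eqref{eq:hyp}. Moreover:
\begin{enumerate}[label=(\roman*)]
\item every StQP minimizer $x^\star$ satisfies $P\subseteq\supp(x^\star)\subseteq P\cup V_J$ and $|x^\star_{v_k}/(\mu(Q)y_k)-1|\le\eps_k^2$ for $k<J$;
\item if $\K=\DNN$ and $V_J=\varnothing$, then the DNN optimizer is unique and has rank one.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:h}, $h([n],\1)$ is the maximum of
\[
\Phi:=2\Bigl\langle e,\sum_jz_j\Bigr\rangle-\sum_{i,j}Q_{ij}\langle z_i,z_j\rangle
\]
over unit vectors $e$ and vectors $z_1,\dots,z_n$ whose Gram matrix $X$ lies in $\K$.

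\emph{Step 1: the lower bound.}
Take vectors $z_j$, $j\in V_J$, whose Gram matrix attains $h(V_J,r)$ in the second formula of \eqref{eq:h}. We may assume that $z_j=0$ when $r_j=0$. Let $e$ be the direction of $\sum_jr_jz_j$, or any unit vector if all these $z_j$ vanish. Set $z_{v_k}:=\bar y_ke$, and let all remaining vectors be zero. Adjoining nonnegative combinations of existing vectors preserves both cones, so the configuration is feasible. It has $\Phi=\Sigma_J+h(V_J,r)$. This argument does not use (R4).

\emph{Step 2: truncation of the pivot rows.}
Let $B_k:=V_k\setminus P$ for $0\le k\le J$, and put
\[
r_j^k:=\Bigl(1-\sum_{i<k}\bar y_iQ_{v_ij}\Bigr)_+\quad(j\in B_0),\qquad q^k:=\frac{r^k-r^{k+1}}{\bar y_k}\quad(k<J).
\]
By Lemmas~\ref{lem:pivot} and~\ref{lem:weights}, $r^k$ is supported on $B_k$. Also,
\begin{equation}\label{eq:q}
0\le q_j^k\le\min\{Q_{v_kj},\,r_j^k/\bar y_k\},\qquad \sum_{k<J}\bar y_kq^k=\1-r.
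\end{equation}
Fix $k<J$. For $j\in B_k$, Lemma~\ref{lem:weights}(i), (R1), and (R2) give
\[
r_j^k\le2\omega_k\ell_k^2,\qquad r_j^k/\sqrt{d_j}\le(1-\eps_k+\ell_k\eps_k^2)\sqrt{g_k}.
\]
The first bound, (R4), and (R2) imply
\begin{equation}\label{eq:bulk}
h(B_k\setminus U_k,r^k)\le4\omega_k^2\ell_k^4\eps_k^7/t_k\le\eps_k^6g_k.
\end{equation}
By \eqref{eq:kill}, $V_J\subseteq B_{k+1}\subseteq B_k\setminus U_k$. Since $r\le r^k$, this proves $H\le\eps_k^6g_k$. The second bound, (R3), \eqref{eq:bulk}, and Lemma~\ref{lem:h} imply
\begin{equation}\label{eq:second}
h(B_k,r^k)\le\bigl((1-\eps_k+\ell_k\eps_k^2)^2+\eps_k^6\bigr)g_k\le(1-0.9\eps_k)^2g_k.
\end{equation}

\emph{Step 3: a telescoping inequality.}
Consider any feasible configuration. Put
\[
\En_k:=\langle Q[B_k],X[B_k]\rangle,\qquad \zeta_k:=\sum_{j\in B_0}q_j^kz_j.
\]
The principal block on $B_k\setminus B_{k+1}$ contributes at most $\En_k-\En_{k+1}$ to $\En_k$. Split $r^k$ between $B_k\setminus B_{k+1}$ and $B_{k+1}$, and use \eqref{eq:q}--\eqref{eq:second}. This gives
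\[
\bar y_k\|\zeta_k\|\le\|r^k\|_{X[B_0]}\le\sqrt{g_k}\Bigl((1-0.9\eps_k)\sqrt{\En_k-\En_{k+1}}+\eps_k^3\sqrt{\En_{k+1}}\Bigr).
\]
By Lemma~\ref{lem:pivot}, $\bar y_k\sqrt{\alpha_k}\ge(1-3\eps_k^2)\sqrt{g_k}$. Therefore
\begin{equation}\label{eq:zeta}
\begin{aligned}
\frac{\|\zeta_k\|^2}{\alpha_k}
&\le\Bigl((1-0.8\eps_k)\sqrt{\En_k-\En_{k+1}}+2\eps_k^3\sqrt{\En_{k+1}}\Bigr)^2\\
&\le(1-\eps_k)(\En_k-\En_{k+1})+\eps_k\En_{k+1}.
\end{aligned}
\end{equation}
The last step is Cauchy--Schwarz, using $(1-0.8\eps)^2/(1-\eps)+4\eps^5\le1$ for small $\eps$. By (R5), $\eps_k\ge4\eps_{k-1}$ for $1\le k<J$. Summing \eqref{eq:zeta} thus yields
\begin{equation}\label{eq:telescope}
\En_0-\sum_{k<J}\frac{\|\zeta_k\|^2}{\alpha_k}\ge\frac12\sum_{k<J}\eps_k\En_k+(1-2\eps_{J-1})\En_J.
\end{equation}

\emph{Step 4: the upper bound.}
Let $u_k:=z_{v_k}-\bar y_ke$. Since $A\bar y=\1$, the terms of $\Phi$ involving only pivots sum to
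\[
\Sigma_J-\sum_{k,l}A_{kl}\langle u_k,u_l\rangle\le\Sigma_J-\sum_k\alpha_k\|u_k\|^2.
\]
By \eqref{eq:q} and $X\ge0$, the quadratic terms between $P$ and $B_0$ sum to at most $-2\sum_k\langle z_{v_k},\zeta_k\rangle$. By \eqref{eq:q} again, the linear terms on $B_0$ sum to at most $2\sum_k\bar y_k\langle e,\zeta_k\rangle+2\sqrt{H\En_J}$. Hence
\[
\Phi\le\Sigma_J-\sum_k\bigl(\alpha_k\|u_k\|^2+2\langle u_k,\zeta_k\rangle\bigr)+2\sqrt{H\En_J}-\En_0.
\]
Complete the squares, apply \eqref{eq:telescope}, and maximize over $\En_J$. We obtain
\begin{equation}\label{eq:master}
\Phi\le\Sigma_J+\frac{H}{1-2\eps_{J-1}}-\sum_{k<J}\alpha_k\Bigl\|u_k+\frac{\zeta_k}{\alpha_k}\Bigr\|^2-\frac12\sum_{k<J}\eps_k\En_k,
\end{equation}
which proves \eqref{eq:sandwich}.

\emph{Step 5: optimizers.}
At a maximizer, $\Phi\ge\Sigma_J$. Then \eqref{eq:master} gives $\alpha_k\|u_k+\zeta_k/\alpha_k\|^2\le2H$ and $\En_k\le4H/\eps_k$. By \eqref{eq:zeta}, $\|\zeta_k\|^2/\alpha_k\le\En_k$. Thus
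\[
\sqrt{\alpha_k}\,\|u_k\|\le3\sqrt{H/\eps_k}\le3\eps_k^{5/2}\sqrt{g_k},\qquad\text{and so}\qquad\|u_k\|\le\eps_k^2y_k/2.
\]
If $V_J=\varnothing$, then $H=0$, so $\En_0$ and all $u_k$ vanish. The Gram matrix is then $\bar y\bar y^\top$, padded with zeros. Every DNN optimizer is a multiple of a maximizing Gram matrix, which proves (ii).

For (i), take $\K=\CP$, $e=1$, and the scalars $z_j=x_j^\star/\mu(Q)$, which maximize $\Phi$. The bound on $u_k$ and Lemma~\ref{lem:pivot} give $|z_{v_k}/y_k-1|\le\eps_k^2$. Lemma~\ref{lem:weights}(iii), with $\tilde y_k=z_{v_k}$, then shows that $(Qz)_j>1$ for $j\notin P\cup V_J$. The KKT conditions require $(Qz)_j=1$ on the support, so no such $j$ belongs to it.
\end{proof}

\section{Regularity of the random cascade}\label{sec:prob}
We now work under Assumption~\ref{ass:model}. All constants in this section are independent of both $n$ and $k$.

\subsection{The conditional law of the surviving block}
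Let $\mathcal F_k$ be generated by the following data for the steps $i<k$ that are performed: the pivots $v_i$, the sets $V_{i+1}$, the principal submatrix of $Q$ on these pivots, and the events $\{\max_{j\in V_i}w_j^i\le\omega_i\ell_i^2\}$. Then $y_i$ and $g_i$ are $\mathcal F_k$-measurable for $i<k$.

Let $\mathcal H_k\in\mathcal F_k$ be the event that steps $0,\dots,k-1$ are performed, that $N_0,\dots,N_k\ge L_0$, and that every $i<k$ satisfies (R5) and
\[
\max_{j\in V_i}w_j^i\le\omega_i\ell_i^2,\qquad g_i\ge\frac{\omega_i^2}{t_i\ell_i},\qquad\frac{\omega_i}{t_i\ell_i^3}\le y_i\le\frac{\omega_i\ell_i^3}{t_i}.
\]
This event holds whenever the first $k$ steps are regular and $N_k\ge L_0$. We do not condition on regularity itself, since it involves entries that the cascade has not yet read.

\begin{lemma}[Uniform bounds on the weights]\label{lem:law}
On $\mathcal H_k$, conditionally on $\mathcal F_k$, the pairs $(d_j,w_j^k/\omega_k)$, $j\in V_k$, are i.i.d. The off-diagonal entries of $Q[V_k]$ are i.i.d.\ with law $F_O$ and are independent of these pairs. The common law $\nu$ of the pairs satisfies:
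\begin{enumerate}[label=(\alph*)]
\item $\nu\le2\,F_D\otimes\pi$ for a probability measure $\pi$ with $\pi([x,\infty))\le Ce^{-cx}$ for all $x\ge0$;
\item $\nu\bigl(I\times[\frac12,\infty)\bigr)\ge c\int_If_D$ for every interval $I\subseteq(t_k,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The conditioning.}
Fix the pivots and their principal submatrix. For a nonpivot $j$, write $d=d_j$, $\xi_i=Q_{v_ij}$, and $w^i=1-\sum_{l<i}y_l\xi_l$. On $\mathcal H_k$, the recorded history is an intersection of separate conditions on the independent vectors $(d,\xi_0,\dots,\xi_{k-1})$ of the nonpivots. It does not involve any entry between two nonpivots. Since $w^i$ and $\omega_i$ both decrease in $i$, the condition on $j\in V_k$ is, up to a null set, the intersection of
\[
\mathcal A_k:=\{w^k>-\omega_k\},\qquad
\mathcal B:=\{(w^i)_+^2<g_id\ \ \forall i<k\},\qquad
\mathcal C:=\{w^i\le\omega_i\ell_i^2\ \ \forall i<k\}.
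\]
This proves the independence assertions.

On $\mathcal A_k$, the inequality $w^i\le\omega_i\ell_i^2$ forces $\xi_i\le2t_i\ell_i^5\le1$. The conditional law is therefore unchanged if we replace $f_O$ by the function $\tilde f$ that equals $f_O$ on $(0,1]$ and $x^{b-1}$ on $(1,\infty)$. Let $\tilde F(x):=\int_0^x\tilde f$. Then $\tilde F(x)\asymp x^b$ and $c\le x\tilde f(x)/\tilde F(x)\le C$ on all of $(0,\infty)$. Integration gives
\[
\lambda^C\tilde F(x)\le\tilde F(\lambda x)\le\lambda^c\tilde F(x)\qquad(x>0,\ 0<\lambda\le1).
\]

\emph{The law on $\mathcal A_i$.}
For $i\le k$, let $\Psi_i(x)$ be the mass of $\{\sum_{l<i}y_l\xi_l\le x\}$ under the density $\prod_{l<i}\tilde f(\xi_l)$, with $\Psi_0=1$ on $[0,\infty)$. The distribution function of a convolution on $[0,\infty)$ is monotone in the distribution function of each factor. Hence
\[
\lambda^{Ci}\Psi_i(x)\le\Psi_i(\lambda x)\le\lambda^{ci}\Psi_i(x).
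\]
Let $Z_i:=\Psi_i(1+\omega_i)$, and let $\pi_i$ be the restriction of this product measure to $\mathcal A_i=\{w^i>-\omega_i\}$, divided by its mass $Z_i$. For $i\ge1$ we have $\frac12\le i\omega_i\le1$, so
\begin{equation}\label{eq:tails}
\pi_i(w^i\ge x\omega_i)\le(1-x\omega_i)_+^{ci}\le Ce^{-c'x},\qquad
\pi_i\Bigl(w^i\ge\frac{\omega_i}2\Bigr)\ge\Bigl(\frac{1-\omega_i/2}{1+\omega_i}\Bigr)^{Ci}\ge c_0,
\end{equation}
with constants $c',c_0>0$. The outer bounds also hold for $i=0$, where $w^0=\omega_0=1$.

\emph{The effect of $\mathcal C$ and $\mathcal B$.}
For $i<k$, considering only $w^i\ge\omega_i/2$ and $y_i\xi_i\le\omega_i/2$ gives
\[
Z_{i+1}\ge c_0Z_i\tilde F\bigl(t_i/(2\ell_i^3)\bigr)\ge Z_i/N_i.
\]
By (R5), it follows that $Z_i/Z_k\le N_i\cdots N_{k-1}\le N_i^{2/\rho}$.

On $\mathcal A_k\setminus\mathcal C$, let $i<k$ be the last index with $w^i>\omega_i\ell_i^2$. Each $\xi_l$ with $i<l<k$ lies in $(0,1]$, a set of $\tilde f$-mass at most one. Also $\xi_i\le2w^i/y_i\le w^i/\omega_i$, which defines a set of mass at most $C(w^i/\omega_i)^b$. By \eqref{eq:tails},
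\[
\pi_k(\mathcal C^c)\le C\sum_{i<k}\frac{Z_i}{Z_k}\int_{\{w^i>\omega_i\ell_i^2\}}\Bigl(\frac{w^i}{\omega_i}\Bigr)^bd\pi_i
\le C\sum_{i<k}N_i^{2/\rho}e^{-c\ell_i^2}\le\sum_{i<k}N_i^{-2}\le\frac1{L_0}.
\]
The last inequality holds because the $N_i$, $i<k$, are distinct integers greater than $L_0$.

On $\mathcal C$, we have $(w^i)_+^2/g_i\le t_i\ell_i^5\le t_k$ by \eqref{eq:sep}. Thus $\mathcal B\cap\mathcal C$ contains $\{d>t_k\}\cap\mathcal C$, which has probability at least $\frac12$ under $F_D\otimes\pi_k$. The conditional law of $(d,\xi)$ is $F_D\otimes\pi_k$ conditioned on $\mathcal B\cap\mathcal C$. This proves (a), with $\pi$ the law of $w^k/\omega_k$ under $\pi_k$. It also proves (b), with constant $c_0-1/L_0\ge c_0/2$.
\end{proof}

\subsection{Blocks without small diagonal entries}
We use two published results.

\begin{theorem}[Motzkin and Straus~\cite{MS}]\label{thm:MS}
If $\Gamma$ is the adjacency matrix of a graph with clique number $\kappa$, then $\mu(E-\Gamma)=1/\kappa$.
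\end{theorem}

\begin{theorem}[{Bandeira and van Handel~\cite[Corollary~3.12 and Remark~3.13]{BvH}}]\label{thm:BvH}
There are universal constants $c,C>0$ such that the adjacency matrix $\Gamma$ of the Erd\H{o}s--R\'enyi graph $G(M,p)$ satisfies
\[
\Prob\bigl(\|\Gamma-\E\Gamma\|>C\sqrt{Mp}+x\bigr)\le CMe^{-cx^2}\qquad(x\ge0).
\]
\end{theorem}

\begin{lemma}[Spectral bounds]\label{lem:spectral}
Let $|S|=M\ge1$. Suppose that the diagonal of $Q[S]$ is fixed and that its off-diagonal entries are i.i.d.\ with law $F_O$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $d_j\ge\sigma$ on $S$, where $0<\sigma\le1$, and let $N\ge\max\{M,L_0\}$. With probability at least $1-N^{-2}$,
\[
h_\DNN(S,\1)\le C\frac{\ln N}\sigma+C\Bigl(\frac M{\sigma^2}\Bigr)^{1/(b+2)}.
\]
\item If $d_j\le2$ on $S$, then $h_\DNN(S,\1)\ge cM^{1/(b+2)}$ with probability at least $1-C/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
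(i) Put $\theta:=c_1\min\{\sigma/\ln N,(\sigma^2/M)^{1/(b+2)}\}$, where $c_1$ is a small constant. Let $\Gamma$ be the adjacency matrix of the graph $\{Q_{ij}\le2\theta\}$ on $S$, and let $Y:=\Gamma-\E\Gamma$. The edge probability satisfies $p\le C\theta^b\le\frac12$. Checking edges, nonedges, and the diagonal separately gives
\[
Q[S]\ge\theta E+(\sigma-\theta)I-2\theta Y.
\]
By Theorem~\ref{thm:BvH} with $x=\ln N$, with the stated probability,
\[
2\theta\|Y\|\le C\sqrt{M\theta^{b+2}}+2\theta\ln N\le\sigma-\theta.
\]
In that case $\langle Q[S],X\rangle\ge\theta\langle E,X\rangle$ for all $X\in\DNN$, so $h_\DNN(S,\1)\le1/\theta$.

(ii) We may assume that $M$ is large. Put $\theta:=M^{-1/(b+2)}$, and let $\Gamma$ be the adjacency matrix of $\{Q_{ij}\le\theta\}$. Now $Mp\asymp\theta^{-2}$ and $\E\Gamma\succeq-I$. Apply Theorem~\ref{thm:BvH} with $x=1/\theta$, and Chebyshev's inequality to the number of edges. With the stated probability, $X:=\Gamma+(C/\theta)I$ is doubly nonnegative and $\langle E,\Gamma\rangle\ge cM\theta^{-2}$. Then
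\[
\langle Q[S],X\rangle\le\theta\langle E,\Gamma\rangle+2CM/\theta\le C'\theta\langle E,X\rangle.\qedhere
\]
\end{proof}

\subsection{Typical steps}
Let $W_k:=\{j\in V_k:\ 1\le d_j\le1.01,\ w_j^k\ge\omega_k/2\}$. We call step $k$ \emph{$\K$-typical} if it is $\K$-regular and, in addition,
\begin{equation}\label{eq:typical}
h_\K(V_k\setminus U_k,\1)\le\frac{\eps_k^7}{7t_k},\qquad|W_k|\ge5,\qquad h_\DNN(W_k,\1)\ge c_*N_k^{1/(b+2)}.
\end{equation}
Here $c_*>0$ is a sufficiently small constant.

\begin{lemma}[One step]\label{lem:step}
Suppose that $\K=\CP$, or that $\K=\DNN$ and $a<b+2$. On $\mathcal H_k$,
\[
\Prob(\text{step $k$ is not $\K$-typical}\mid\mathcal F_k)\le C\ell_k^{-c}.
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F_k$, use Lemma~\ref{lem:law} throughout, and drop the index $k$. By part (b) of that lemma and Chebyshev's inequality, $|W|\ge cN$ except with probability $C/N$. Lemma~\ref{lem:spectral}(ii) then gives the last condition in \eqref{eq:typical}, again except with probability $C/N$.

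\emph{Condition (R1).} By part (a), it fails with probability at most $CNe^{-c\ell^2}+C\ell^{-a}$.

\emph{Condition (R2).} Each index satisfies $t<d_j\le t\ell/4$ and $w_j\ge\omega/2$ with probability at least $c\ell^a/N$. So, except with probability $e^{-c\ell^a}$, the step is performed and $g\ge\omega^2/(t\ell)$. Suppose that this and (R1) hold, but the second part of (R2) fails. Then there are distinct $i,j$ with positive weights such that
\[
d_i,d_j\le2t\ell^5,\qquad D\le d_j\le(1-\eps)^{-2}D,\qquad\text{where }D:=d_iw_j^2/w_i^2.
\]
Use part (a) and integrate first over $d_j$. The probability that such a pair exists is at most $CN^2\eps(t\ell^5)^{2a}=C\eps\ell^{10a}$.

\emph{Condition (R3).} By \eqref{eq:delta}, it fails with probability at most $CN^2\tau^{2a+b}\le CN^{-\rho/2}$.

\emph{Condition (R5).} Fix the pairs $(d_j,w_j)$, and assume (R1), (R2), and $|W|\ge cN$. The nonpivots survive independently, with probabilities $F_O((w_j+\omega_{k+1})/y)$. By \eqref{eq:basic}, these probabilities are at most $F_O(2t\ell^5)$, and on $W$ they are at least $F_O(t/(2\ell^3))$. The mean of $N_{k+1}$ thus lies between $cN^s\ell^{-3b}$ and $CN^s\ell^{5b}$. By Chebyshev's inequality, (R5) fails with probability at most $CN^{-s}\ell^{3b}$.

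It remains to prove the first condition in \eqref{eq:typical}, which implies (R4). Since $1/\tau=\eps^8/t$, it suffices to show that $h_\K(V\setminus U,\1)\le C\ell/\tau$.

\emph{The cone $\CP$.} The graph $\{Q_{ij}<\tau\}$ on $V$ has edge probability at most $CN^{-\rho/2}$. By a union bound, except with probability $C/N$, it has no clique of size $\kappa:=\lceil8/\rho\rceil+1$. On $V\setminus U$ we have $Q\ge\tau(E-\Gamma)$, where $\Gamma$ is its adjacency matrix. Theorem~\ref{thm:MS} gives $h_\CP(V\setminus U,\1)\le\kappa/\tau$.

\emph{The cone $\DNN$.} Partition $V\setminus U$ into the classes $\{\sigma<d_j\le2\sigma\}$, where $\sigma$ runs over the numbers $2^i\tau\le1$ with $i\ge0$. Put all larger diagonal entries in the last class. There are $O(\ell)$ classes. Since $N\sigma^a\ge N^{8a\delta}$, Chernoff's bound shows that every class has size at most $CN\sigma^a$, except with probability $C/N$. By Lemmas~\ref{lem:spectral}(i) and~\ref{lem:h}(i), with probability at least $1-C/N$,
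\begin{equation}\label{eq:dyadic}
h_\DNN(V\setminus U,\1)\le\frac{C\ell}\tau+C\sum_\sigma(N\sigma^{a-2})^{1/(b+2)}.
\end{equation}
This estimate holds for all $a>b$. As $t\le\sigma\le1$, we have $N\sigma^{a-2}\le t^{-\max\{a,2\}}$. If $a<b+2$, then by \eqref{eq:delta} each summand is at most $t^{-(1-8a\delta)}=1/\tau$, as required.
\end{proof}

For $L_0^{2/s}\le L<n$, let $T$ be the first index with $N_T\le L$. Let $\mathcal G_L$ be the event that $T$ exists and that all of the steps $0,\dots,T$ are $\K$-typical.

\begin{corollary}[Depth of the cascade]\label{cor:depth}
Under the hypothesis of Lemma~\ref{lem:step}, $\Prob(\mathcal G_L)\ge1-C(\ln L)^{-c}$. On $\mathcal G_L$,
\begin{equation}\label{eq:depth}
\bigl|T\ln(1/s)-\ln\ln n+\ln\ln L\bigr|\le C.
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal H_k':=\mathcal H_k\cap\{N_k\ge L^{s/2}\}$. By Lemma~\ref{lem:step}, the probability that, for some $k$, $\mathcal H'_k$ holds and step $k$ is not typical is at most
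\[
C\,\E\sum_{k:\ \mathcal H'_k\text{ holds}}\ell_k^{-c}\le C(\ln L)^{-c}.
\]
The last bound holds for every outcome, because $\ell_{k+1}\le(1-\rho/2)\ell_k$ along the indices in the sum. Outside this exceptional event, step $0$ is typical. If steps $0,\dots,k$ are typical and $N_k>L$, then $\mathcal H'_{k+1}$ holds, so step $k+1$ is typical too. This proves the first claim.

On $\mathcal G_L$, condition (R5) gives $\ln\ell_{k+1}=\ln\ell_k+\ln s+O(\ell_k^{-1/2})$, and the errors have a bounded sum. Since $\frac s2\ln L\le\ell_T\le\ln L$, we obtain \eqref{eq:depth}.
\end{proof}

\section{Proof of the support theorem}
\begin{proof}[Proof of Theorem~\ref{thm:support}]
Take $\K=\CP$. On $\mathcal G_L$, Proposition~\ref{prop:reduction}(i) with $J=T$ gives
\[
T\le|\supp(x^\star)|\le T+L.
\]
By Corollary~\ref{cor:depth}, a large fixed $L$ makes $\Prob(\mathcal G_L)$ arbitrarily close to one, uniformly in $n>L$. The first assertion follows from \eqref{eq:depth}.

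Now fix $k$. By Corollary~\ref{cor:depth} with $L=\ln n$, steps $0,\dots,k$ are regular with probability tending to one. On that event, $\ell_i=(s^i+o(1))\ln n$ for $i\le k$. Since $\Sigma_1=g_0=1/m_n$, Proposition~\ref{prop:reduction} with $J=1$ gives
\begin{equation}\label{eq:first}
1\le m_n\,h_\K([n],\1)\le1+2\eps_0^6.
\end{equation}
Hence $\mu(Q)/m_n\to1$. The same proposition with $J=k+1$, together with \eqref{eq:basic}, gives
\[
x^\star_{v_i}=(1+o(1))\,m_ny_i=n^{-(1-s^i)/a+o(1)}\qquad(i\le k).
\]
Any other index $j$ in the support lies in $V_{k+1}$, so $d_j>\tau_k$ by \eqref{eq:kill}. The KKT equation $(Qx^\star)_j=\mu(Q)$ then gives $x_j^\star\le\mu(Q)/\tau_k=o(x^\star_{v_k})$. So $x^\star_{v_k}$ is the $(k+1)$st largest coordinate.
\end{proof}

\section{Proof of the threshold theorem}
\subsection{Below the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Take $\K=\DNN$. If step $0$ is regular, then \eqref{eq:first} holds for this cone too, so $m_n/2\le\vartheta\le\mu\le m_n$. Consequently,
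\begin{equation}\label{eq:convert}
\frac{m_n^2}4\Bigl(\frac1\vartheta-\frac1\mu\Bigr)\le\mu-\vartheta\le m_n^2\Bigl(\frac1\vartheta-\frac1\mu\Bigr).
\end{equation}
For fixed $L$, we have $\omega_T\asymp1/\ln\ln n$ on $\mathcal G_L$. Proposition~\ref{prop:reduction} with $J=T+1$ and \eqref{eq:basic} give
\[
\frac1\vartheta-\frac1\mu\le2g_T\le2\omega_T^2L^{1/a}(\ln L)^5.
\]
Since $L$ is arbitrary and $n^{1/a}m_n$ is tight, $\mu-\vartheta=O_\Prob(\gamma_n)$.

\emph{Resampling.}
Fix $L$ and $c_1>0$ so that $\mathcal G:=\mathcal G_L\cap\{m_n\ge c_1n^{-1/a}\}$ has probability at least $\frac12$ for all large $n$. Run the cascade until $V_T$ is known, select $v:=v_T$, and let $S$ consist of the five smallest indices in $W_T\setminus\{v\}$. This procedure reads no off-diagonal entry of $Q[V_T]$. Form $Q'$ by replacing the following entries with independent samples from $F_O$:
\[
Q_{vj}\quad(j\in V_T\setminus\{v\}),\qquad Q_{ij}\quad(i,j\in S,\ i\ne j).
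\]
If the selection is impossible, put $Q':=Q$. Only unread entries are resampled, so $Q'$ has the same law as $Q$. On $\mathcal G$ the selection is possible, because $|W_T|\ge5$ and $d_v<1$.

Suppose that $Q\in\mathcal G$ and
\begin{equation}\label{eq:force}
Q'_{vj}\in[1,2]\qquad\text{for all }j\in V_T\setminus(S\cup\{v\}).
\end{equation}
We claim that $Q'$ satisfies \eqref{eq:hyp} with $J=T+1$. The diagonal is unchanged, and so are $V_k$, $w^k$, and $v_k$ for $k\le T$. Hence (R1) and (R2) persist for $k\le T$, and (R5) persists for $k<T$. For $k<T$, (R3) persists because $U_k\cap V_T=\varnothing$. For $k=T$, it follows from \eqref{eq:force}, $\tau_T<1$, and $S\cap U_T=\varnothing$. Finally, every changed entry has an index in the six-element set $S\cup\{v\}$. Splitting off these indices as singletons in Lemma~\ref{lem:h}(i) shows that $h(V_k\setminus U_k,\1)$ grows by a factor of at most seven. So (R4) follows from \eqref{eq:typical}, and the claim is proved.

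\emph{Forcing exactness.}
Given $Q\in\mathcal G$, all new entries in row $v$ lie in $[1,2]$ with probability at least $c^L$. In that case $V_{T+1}=\varnothing$ for $Q'$, by \eqref{eq:kill}. By Proposition~\ref{prop:reduction}(ii), the DNN optimizer for $Q'$ is unique and has rank one. This has probability at least $c^L/2$.

\emph{Forcing a gap.}
Let $\Gamma$ be the adjacency matrix of a five-cycle on $S$. In addition to \eqref{eq:force}, require that:
\begin{itemize}
\item $Q'_{ij}\le0.01$ on the edges of the cycle, and $Q'_{ij}\in[1,2]$ on its nonedges;
\item $w_j^T-y_TQ'_{vj}\in[\omega_T/4,\ 1.01\,\omega_T/4]$ for each $j\in S$.
\end{itemize}
By \eqref{eq:basic} and $\omega_T/2\le w_j^T\le\omega_T\ell_T^2$, the second requirement places $Q'_{vj}$ in a subinterval of $[t_T/(5\ell_T^3),1]$ of length at least $t_T/(400\ell_T^3)$. Since $N_T\le L$, the conditional probability of all the requirements is bounded below by a positive constant depending only on $L$ and the laws.

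When they hold, $V_{T+1}=S$ for $Q'$, and Lemma~\ref{lem:weights}(ii) gives
\[
0.99\,\omega_T/4\le r_j\le1.02\,\omega_T/4\qquad(j\in S).
\]
We evaluate $h$ for $Q'$. Since $Q'[S]\ge E-\Gamma$, Theorem~\ref{thm:MS} gives $h_\CP(S,\1)\le2$. The least eigenvalue of $\Gamma$ is $-(1+\sqrt5)/2$, so $X:=I+0.6\,\Gamma$ is doubly nonnegative. It has $\langle E,X\rangle=11$ and $\langle Q'[S],X\rangle\le5.11$. Hence $h_\DNN(S,\1)\ge2.15$. Applying \eqref{eq:sandwich} to both cones, we obtain
\[
\frac1{\vartheta(Q')}-\frac1{\mu(Q')}\ge\frac{\omega_T^2}{16}\Bigl(0.99^2\cdot2.15-\frac{1.02^2\cdot2}{1-2\eps_T}\Bigr)\ge\frac{\omega_T^2}{1600}.
\]
By \eqref{eq:convert} and $m_n\ge c_1n^{-1/a}$, this gives $\mu(Q')-\vartheta(Q')\ge c\gamma_n$.
\end{proof}

\subsection{At and above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Take $\K=\CP$, $L:=\exp\sqrt{\ln n}$, and $k_n:=\lfloor\ln\ln n/(3\ln(1/s))\rfloor$. By Corollary~\ref{cor:depth}, $\Prob(\mathcal G_L^c)\le C(\ln n)^{-c}$, and $T\ge k_n$ on $\mathcal G_L$ for large $n$.

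Work on $\mathcal G_L$, and let $1\le k\le k_n$. Proposition~\ref{prop:reduction} with $J=k+1$ gives $1/\mu\le\Sigma_{k+1}+g_k$. Let $A$ and $\bar y$ be the pivot block and vector for $J=k+1$. The number $\Sigma_k$ is the maximum of
\[
2\1^\top x-x^\top Ax=\Sigma_{k+1}-(x-\bar y)^\top A(x-\bar y)
\]
over vectors $x$ whose last coordinate is zero. Taking the other coordinates from $\bar y$ shows that $\Sigma_k\ge\Sigma_{k+1}-A_{kk}\bar y_k^2\ge\Sigma_{k+1}-2g_k$. Therefore
\[
1/\mu\le\Sigma_k+3g_k.
\]
Next apply the left inequality of \eqref{eq:sandwich} to the cone $\DNN$, with $J=k$. By Lemma~\ref{lem:weights}(ii), $r_j\ge\omega_k/4$ on $W_k$. Since $a=b+2$, \eqref{eq:typical} gives
\[
1/\vartheta\ge\Sigma_k+c_*\omega_k^2/(16t_k).
\]
On $\mathcal G_L$, exactness thus implies that for every $1\le k\le k_n$ the event
\[
\mathcal D_k:=\mathcal H_k\cap\{\text{step $k$ is performed and }g_k\ge c_*\omega_k^2/(48t_k)\}
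\]
occurs. This event belongs to $\mathcal F_{k+1}$.

We have $F_D(x)\le Cx^a$ for all $x\ge0$. On $\mathcal H_k$, Lemma~\ref{lem:law}(a) shows that a given $j\in V_k$ satisfies $(w_j^k)_+^2/d_j\ge c_*\omega_k^2/(48t_k)$ with conditional probability at most
\[
2\int F_D(48t_kx_+^2/c_*)\,\pi(dx)\le C/N_k.
\]
By independence, $\Prob(\mathcal D_k\mid\mathcal F_k)\le1-(1-C/N_k)^{N_k}\le1-c_2$ on $\mathcal H_k$, for a constant $c_2>0$. Off $\mathcal H_k$, this probability is zero. Successive conditioning gives
\[
\Prob(\vartheta=\mu)\le C(\ln n)^{-c}+(1-c_2)^{k_n},
\]
which is at most a negative power of $\ln n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
With probability tending to one, step $0$ is $\CP$-typical and \eqref{eq:dyadic} holds for $k=0$. By \eqref{eq:typical},
\[
1/\vartheta\ge h_\DNN(W_0,\1)\ge c_*n^{1/(b+2)}.
\]
By (R1), (R3), and Lemma~\ref{lem:h}(ii), $h_\DNN(U_0,\1)=1/m_n\le n^{1/a}\ln n$. Since $a>2$, the sum in \eqref{eq:dyadic} is geometric and is dominated by its last term. Hence
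\[
1/\vartheta\le Cn^{1/a}\ln n+Cn^{1/(b+2)}\le C'n^{1/(b+2)}.
\]
The assertion about $\mu$ follows from Theorem~\ref{thm:support}.
\end{proof}

\section{Consequences and open directions}
\subsection{Algorithmic consequences}
The algorithm in~\cite{ChenDNN} scans the whole matrix. In the present model, the minimizer can be found from a vanishing fraction of the entries, even when the relaxation is wrong by a power of $n$.

\begin{corollary}[Exact solution from $O(n)$ entries]
Under Assumption~\ref{ass:model}, there is an algorithm that does not need to know the laws and that, with probability tending to one, returns an exact StQP minimizer after reading $(2+o(1))n$ entries and performing $O(n)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Run the cascade until $N_T\le L:=\ln n$, and let $P=\{v_0,\dots,v_{T-1}\}$. For each $S$ with $P\subseteq S\subseteq P\cup V_T$, solve $Q[S]x=\1$. Almost surely, all these systems are nonsingular. Among the positive solutions, take one with the largest $\1^\top x$, and return $x/\1^\top x$.

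Every such normalized vector is feasible and has value $1/\1^\top x$. On $\mathcal G_L$, with $\K=\CP$, Proposition~\ref{prop:reduction}(i) and the KKT conditions show that a minimizer is among them. The algorithm reads the diagonal, at most $\sum_{k<T}N_k=(1+o(1))n$ entries of the pivot rows, and $O(\ln^2n)$ further entries. It solves at most $2^L\le n^{0.7}$ systems of order $O(\ln n)$.
\end{proof}

\subsection{The last rounds}
Theorem~\ref{thm:threshold}(i) does not assert that the probability of exactness converges. The dimension of the last few problems depends on the fractional part of $\ln\ln n/\ln(1/s)$. We therefore expect this probability to be asymptotically periodic in that quantity when the densities are pure powers near zero, but we have not proved it. We also do not know whether the rank of the DNN optimizer is bounded in probability in this regime.

\subsection{Constants at and above the threshold}
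It remains open whether the probability in Theorem~\ref{thm:threshold}(ii) is also bounded below by a negative power of $\ln n$. Above the threshold, one may ask whether $n^{1/(\beta_O+2)}\vartheta(Q)$ converges for pure power laws. This is a weighted analogue of the problem of the leading constant in the Lov\'asz number of a sparse random graph.

\end{document}
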